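# Sparse Multi-Kernel Gaussian Process Regression Matches the Known-Kernel Oracle in Polynomial Time, without a Correlation Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for efficient sparse multiple kernel learning are usually proved under conditions that keep the kernel spaces nearly orthogonal. We show that Gaussian process targets need no such condition, and that even the leading constant of the oracle can be attained. The setting is regression at $n$ fixed points with Gaussian noise of known variance. The covariance of the target is an unknown combination, with weights in $[0,1]$, of $s\le n^c$ out of $M\le n^a$ arbitrary bounded kernels. Let $\mathcal N/n$ be the Bayes risk of an oracle that knows this combination. For every $\varepsilon>0$ and all large $n$, a randomized polynomial-time estimator has in-sample squared error at most $\mathcal N/n+n^{\varepsilon}(1+\sqrt{\mathcal N})/n$ with probability $1-n^{-c}$. Here $c=c(a,\varepsilon)>0$ is small. When $\mathcal N$ grows polynomially, learning the kernel therefore costs nothing to first order.

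## 1 Introduction

The accuracy of a kernel machine depends on its kernel. Multiple kernel learning (MKL) [13] chooses the kernel from the data, as a combination $K=\sum_{m=1}^M\theta_mK_m$ of given candidates. In sparse MKL, $M$ may exceed the sample size $n$, and only $s$ weights are nonzero. The basic question is whether an efficient learner can do as well as one who is told $K$.

Lv, Wang, Liu and Liu [16] analyze a Lasso-type multi-kernel SVM. In their most favorable case the rate is

$$\frac{s}{\Gamma^2}\Big(n^{-\frac1{1+\tau}}+\frac{\log M}{n}\Big),$$

where $\tau$ describes the spectral decay and $\Gamma$ measures how far the kernel spaces are from being dependent. The corresponding results for regression also need a correlation or independence condition [12, 17, 19, 22]. Such conditions can fail for natural dictionaries, for example several bandwidths on the same variables. Without them, the standard guarantee for convex methods is $\sqrt{\log M/n}$ [5], and faster rates come from procedures that range over all supports [7, 21].

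This paper answers the question for regression with a Gaussian process target, the model in which kernel ridge regression with the right kernel is exactly optimal. The kernels, the design, the active set and the weights in $[0,1]$ may all be chosen adversarially. Write $\mathcal N/n$ for the Bayes risk when $K$ is known. If $M$ is polynomial in $n$ and $s$ is at most a small power of $n$, Theorem 1 gives a polynomial-time estimator with

$$\|\hat f-f^*\|_n^2\le\frac{\mathcal N}{n}+n^{\varepsilon}\,\frac{1+\sqrt{\mathcal N}}{n}$$

with high probability. The leading constant is one. The remainder cannot be improved in general, apart from the factor $n^\varepsilon$, because the oracle's own loss can fluctuate by $\sqrt{\mathcal N}/n$.

Theorem 2 shows that the same procedure learns the covariance of the responses from one response vector. Section 4 shows that a random target alone does not rescue Lasso-type penalties.

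The results concern squared error at the design points. They do not cover the hinge loss or worst-case targets, and the constants are far from practical.

**Notations.** Functions are identified with their values at the design points, and kernels with their $n\times n$ Gram matrices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_n^2=\|f\|^2/n$. For $f$ in the range of $K$, the squared RKHS norm is $\|f\|_K^2=f^\top K^{+}f$. For symmetric $X$, the matrix $X\vee\lambda$ is obtained by raising all eigenvalues below $\lambda$ to $\lambda$. Constants in $O(\cdot)$ may depend on $a$ and $\varepsilon$.

## 2 Preliminaries and Algorithms

We observe $y=f^*+\xi$ with $\xi\sim N(0,I)$. Put

$$K=\sum_{m\in S}\theta_mK_m,\qquad C=I+K,\qquad \mathcal N=\operatorname{tr}(KC^{-1}),\qquad \bar f=y-C^{-1}y .$$

Thus $\bar f$ is kernel ridge regression with the true kernel. If $f^*\sim N(0,K)$, then $\bar f$ is the posterior mean, and $f^*-\bar f\sim N(0,KC^{-1})$ is independent of $y$. The oracle Bayes risk is therefore $\mathcal N/n$.

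Our algorithm looks for an $n\times n$ matrix $W$ such that $\Sigma(W):=WCW^\top$ is close to $I$, and outputs $y-W^\top Wy$. While it builds $W$, it accesses $y$ only through **queries**

$$z=Wy/\sigma+g,\tag{1}$$

each with a fresh $g\sim N(0,I)$.

**Parameters.** Fix $a\ge1$ and $\varepsilon\in(0,1)$. Set

$$T=\Big\lceil\frac{20(a+1)}{\varepsilon}\Big\rceil,\quad \alpha=\frac{\varepsilon}{10(a+8)23^{T+1}},\quad c=\frac{\alpha^3}{5},\quad J=\lceil\alpha^{-2}\rceil,$$

$$Q=n^{\varepsilon/10},\qquad R=n^{\alpha},\qquad q=n^{\alpha^2},\qquad \Lambda_t=n^{(a+8)\alpha\,23^t}.$$

Then $\Lambda_{t+1}=\Lambda_t^{23}$ and $\Lambda_{T+1}=Q$. A run also has a budget $D\in\mathcal D$, where $\mathcal D$ is the set of powers of two in $[Q^3,2n]$.

**Elementary operations.** Let $u_m(W)$ be a unit top eigenvector of $WK_mW^\top$, chosen by a fixed rule. Let $A_m(W)=WK_mW^\top/\|WK_mW^\top\|_F$. Both are zero if $WK_mW^\top=0$, and we set $A_0(W)=0$.

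- $\mathrm{Del}(m)$ replaces $W$ by $(I-uu^\top)W$, where $u=u_m(W)$.
- $\mathrm{Cut}_t(m,j)$, for $0\le j\le\lceil a\log_2n\rceil$, replaces $W$ by $(I-\Pi)W$. Here $\Pi$ projects onto the eigenvectors of $2^{-j}WK_mW^\top$ with eigenvalue above $8\Lambda_t^4$.
- $\mathrm{Scale}_t(m_1,\dots,m_D)$ replaces $W$ by $F^{-1/2}W$, where
$$\tilde A=\Lambda_t^2\sum_{i=1}^DA_{m_i}(W),\qquad F=(WW^\top+\tilde A)\vee Q^{-1}.\tag{2}$$

All three preserve $WW^\top\preceq I$. Del and Cut remove directions that lie in the current range of $W$. Any sequence of them therefore maps $W$ to $PW$ for an orthogonal projection $P$.

**Subroutine $\mathrm{Fit}_t(W)$.** Query $z=Wy+g$. For a probability vector $p$ on $\{0,\dots,M\}$, write $\hat A=\Lambda_t^2D\sum_mp_mA_m(W)$. Solve the convex program

$$\min_p\ \|zz^\top-I-WW^\top-\hat A\|_F^2\quad\text{subject to}\quad\|\hat A\|\le\Lambda_t\tag{3}$$

to additive accuracy 1. Draw $m_1,\dots,m_D$ independently from $p$ and apply $\mathrm{Scale}_t(m_1,\dots,m_D)$.

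**Subroutine $\mathrm{Screen}(W,H,r)$.** Let $k=\lceil H^2r\rceil$ and $\sigma_i^2=q^{J-i}R^2H$. Give every kernel the weight $w_m=1$. For $i=1,\dots,J$:

1. Draw $\nu$ uniformly from $\{0,\dots,k-1\}$. Apply $\nu$ operations $\mathrm{Del}(m)$, with indices drawn independently in proportion to $w$.
2. Query $z=Wy/\sigma_i+g$. **Flag** each $m$ with $|\langle u_m(W),z\rangle|>\log n$, and multiply its weight by $R$.

**Subroutine $\mathrm{Compress}_t(W,P)$.** Call $(m,j)$ a candidate if $G=2^{-j}WK_mW^\top$, computed from the input $W$, satisfies

$$\|G\|\le2Q\Lambda_t,\qquad\|PGP\|\le2\Lambda_t^4 .$$

Starting from $W$, apply $\mathrm{Cut}_t(m,j)$ for any candidate whose cut would remove more than $D$ directions. Stop when there is none.

**The estimator.** Start from $W_0=n^{-(a+1)/2}I$. For $t=0,\dots,T-1$, with $\Lambda=\Lambda_t$:

1. $W^+=\mathrm{Fit}_t(W_t)$.
2. Run $\mathrm{Screen}(W^+,2\Lambda,Q^2\Lambda^6D)$, and write its output as $PW^+$.
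3. $W'=\mathrm{Compress}_t(W^+,P)$.
4. $W_{t+1}=\mathrm{Screen}(W',\Lambda^5,\Lambda^7D)$.

Finally let $\hat W=\mathrm{Fit}_T(W_T)$, $B_D=\hat W^\top\hat W$ and $\hat f_D=y-B_Dy$. Run this separately for each $D\in\mathcal D$. Following Lepski [14], output $\hat f=\hat f_{\hat D}$, where

$$\hat D=\min\big\{D\in\mathcal D:\ \|\hat f_D-\hat f_{D'}\|^2\le12Q^4D'\ \text{ for all }D'\in\mathcal D,\ D'\ge D\big\}.\tag{4}$$

We work in real arithmetic, with eigendecomposition and Gaussian sampling as primitives. The running time is then $O(\mathrm{poly}(n,M))$, with a degree that does not depend on $s$, $a$ or $\varepsilon$.

**Remark.** Fit learns most of the covariance at the current scale, but leaves some directions with too large a variance. Screen removes them, using randomness in the target that earlier queries have not revealed. However, Screen makes many data-dependent choices, which would bias the next Fit, and this bias would compound over the scales. Compress replaces those choices by a short list of kernels. The second Screen then has few directions left to treat.

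## 3 Main Results

**Assumption A** (Gaussian model). The target is $f^*=f_0+\sum_{m\in S}\sqrt{\theta_m}\,G_m$, where $\theta_m\in(0,1]$. The vectors $G_m\sim N(0,K_m)$ and the noise $\xi\sim N(0,I)$ are independent. The mean $f_0$ is deterministic, with $\|f_0\|_K^2\le n$.

The learner knows none of $S$, $\theta$ and $f_0$. The main case is $f_0=0$.

**Assumption B** (Size condition). $M\le n^a$, $\max_m\|K_m\|\le n^a$, and $s=|S|\le n^c$.

The norm bound holds whenever $\sup_xK_m(x,x)\le1$. Nothing is assumed about spectral decay or about how the kernels are related.

### 3.1 Oracle Rates

**Theorem 1.** *Suppose that Assumptions A and B hold and $n\ge n_0(a,\varepsilon)$. With probability at least $1-n^{-c}$ over the target, the noise and the algorithm,*

$$\|\hat f-\bar f\|_n^2\le n^{\varepsilon}\,\frac{1+\sqrt{\mathcal N}+\|f_0\|_K^2}{n}.\tag{5}$$

*If $f_0=0$, then with the same probability*

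$$\|\hat f-f^*\|_n^2\le\frac{\mathcal N}{n}+n^{\varepsilon}\,\frac{1+\sqrt{\mathcal N}}{n}.\tag{6}$$

*Conversely, if $f_0=0$, then every estimator $\tilde f$, even one that knows $\theta$, satisfies $\|\tilde f-f^*\|_n^2\ge(\mathcal N-2\sqrt{\mathcal N\log n})/n$ with probability at least $1-1/n$.*

All proofs are in the Appendix.

**Corollary 1.** *Consider a sequence of problems satisfying Assumption A with $f_0=0$, $M\le n^a$, $\max_m\|K_m\|\le n^a$ and $s=n^{o(1)}$. Suppose $\mathcal N\ge n^{\delta}$ for a fixed $\delta>0$, and take $\varepsilon<\delta/2$. Then*

$$\frac{\|\hat f-f^*\|_n^2}{\mathcal N/n}\longrightarrow1\quad\text{in probability}.$$

The condition on $\mathcal N$ says that the problem is nonparametric. It holds if one active matrix $\theta_mK_m$ has $2n^\delta$ eigenvalues above 1.

**Remark.** The order $\sqrt{\mathcal N}$ in (6) is necessary. If $K$ is a projection of rank $2\mathcal N$, then $\|\bar f-f^*\|^2\sim\frac12\chi^2_{2\mathcal N}$, which has mean $\mathcal N$ and standard deviation $\sqrt{\mathcal N}$. By Anderson's inequality, the loss of every other estimator is stochastically at least as large. We do not claim that (5) is optimal.

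The mean $f_0$ connects the theorem to the function class of [16].

**Corollary 2.** *Let $f_0=\sum_{m\in S}f_m$ with $\|f_m\|_{K_m}\le1$. For $m\in S$, suppose that the $\ell$-th eigenvalue of $K_m/n$ is at most $c_1\ell^{-1/\tau}$, where $0<\tau<1$. Let Assumptions A and B hold with the vanishing weights $\theta_m=n^{-\tau/(1+\tau)}$. Then $\|\hat f-f^*\|_n^2=O_p\big(s\,n^{-\frac1{1+\tau}+\varepsilon}\big)$, with constants that also depend on $c_1$ and $\tau$.*

### 3.2 Recovery of the Kernel

The weights $\theta$ need not be identifiable when the kernels are dependent. The covariance $C=I+K$ can still be learned.

**Theorem 2.** *Under the conditions of Theorem 1, let $D\in\mathcal D$ satisfy $D\ge\max\{\sqrt{\mathcal N},\|f_0\|_K^2\}$. With probability $1-O(n^{-3c/2}\log n)$,*

$$\|C^{1/2}B_DC^{1/2}-I\|_F^2\le Q^4D\qquad\text{and}\qquad\|\hat f_D-\bar f\|^2\le3Q^4D .$$

In particular, all but $Q^4D/\eta^2$ eigenvalues of $B_DC$ lie within $\eta$ of 1. For $D$ of order $\sqrt{\mathcal N}$, this exceptional number should be compared with $\mathcal N$, the effective number of directions in which $C$ differs from $I$.

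### 3.3 Related Work

**I. Multiple kernel learning.** The fast rates for convex methods in [12, 16, 17, 19, 22] assume compatibility, incoherence or independence. They hold for every target in the class, but they do not attain the oracle's constant. Suzuki [21] removes the design condition with a Bayesian estimator that averages over supports. Aggregation of linear smoothers [7] gives leading constant one, but applying it here means treating all $\binom Ms$ supports.

**II. Sparse linear regression.** Rank-one kernels give the sparse linear model. For worst-case coefficients and ill-conditioned designs, there are conditional hardness results for estimators with sparse outputs [15, 24], and lower bounds for separable penalties [25]. Kelner, Koehler, Meka and Rohatgi [11] handle designs with few outlying eigenvalues. The closest result in spirit is that of Chandrasekaran, Meka and Stavropoulos [3]. For an essentially arbitrary design and a uniformly random support, they obtain error of order $s^2/\sqrt n$, up to logarithms. Our model is complementary, with an arbitrary support and random components.

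**III. Origins of the techniques.** Whitening one scale at a time follows the recursive preconditioning of Kamath, Li, Singhal and Ullman [10]. The sampling and reweighting in Screen are modeled on Clarkson's algorithm [4], and projecting away sampled features appears in [3]. Added noise and short descriptions are the standard ways to control adaptive data analysis [8, 9, 20]. The sampling in Fit is Maurey's method [18].

| Method | Target | Correlation condition | Computation | Error |
|---|---|---|---|---|
| [5] | fixed | none | polynomial | $O(\sqrt{\log M/n})$ |
| [12, 16, 19, 22] | fixed | required | polynomial | $O(sn^{-\frac1{1+\tau}}+\frac{s\log M}n)$ |
| [21] | fixed | none | averages over supports | fast rate |
| [3] | rank one, random support | none | polynomial | $\tilde O(s^2/\sqrt n)$ |
| This paper | Gaussian process, $s\le n^c$, $M\le n^a$ | none | polynomial | $\frac{\mathcal N}n+n^\varepsilon\frac{1+\sqrt{\mathcal N}}n$ |

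## 4 An Example

We show that Lasso-type penalties can fail in our model for every value of the tuning parameter. The construction is of the kind used in [2, 6].

Let $p=\lfloor\sqrt n/10\rfloor$, and let $e_1,\dots,e_{p+2}$ be orthonormal. Consider the unit vectors

$$e_1,\qquad e_2,\qquad h_j^\pm=\tfrac35(e_1+e_2)\pm\tfrac{\sqrt7}5e_j\quad(3\le j\le p+2).$$

Each such vector $h$ defines a kernel $nhh^\top$. The first two kernels are active with weight 1, so $f^*=\sqrt n(\beta_1e_1+\beta_2e_2)$ with independent standard Gaussian $\beta_1,\beta_2$. Since $\mathcal N\le2$, Theorem 1 gives error $O(n^{-1+\varepsilon})$.

Now use least squares with the mixed penalty of [16], tuned equally across kernels. Here this is the Lasso on $v=y/\sqrt n$ with some parameter $\lambda\ge0$. Use coordinates along the $e_j$. For large $n$, with probability at least $1/50$,

$$\beta_1,\beta_2\ge1,\qquad\sum_{j=3}^{p+2}|v_j|\le\tfrac1{10},\qquad\sum_{j=3}^{p+2}v_j^2\ge\frac p{2n}.$$

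Let $\hat v$ be the fit, $r=v-\hat v$ and $b=\frac35(r_1+r_2)$. The optimality conditions give $|b|+\frac{\sqrt7}5|r_j|\le\lambda$ for $j\ge3$.

If $|b|=\lambda$, then $\hat v_j=v_j$ for all $j\ge3$, and the error is at least $p/(2n)$.

If $|b|<\lambda$, every active $h_j^\pm$ contributes to coordinate $j$ with the sign of $r_j$. These contributions total at most $|v_j|$ in absolute value, so the vectors $h_j^\pm$ together contribute less than $1/4$ to each of $\hat v_1$ and $\hat v_2$. The coefficients of $e_1$ and $e_2$ cannot both be positive, since that would give $b=6\lambda/5$. Hence $\min(\hat v_1,\hat v_2)<1/4$, and the error exceeds $9/16$.

On this event, the error is at least of order $n^{-1/2}$ for all $\lambda$ simultaneously.

## 5 Conclusion

For a nonparametric Gaussian process target built from a few of polynomially many kernels, a polynomial-time learner matches the in-sample error of the known-kernel oracle to first order, however correlated the kernels are. We have not obtained the same conclusion for binary labels, for prediction at new points, or for sparsity beyond a small power of $n$.

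## References

[1] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[2] E. Candès, Y. Plan. Near-ideal model selection by ℓ1 minimization. *Ann. Statist.*, 2009.

[3] G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.

[4] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[5] C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. ICML, 2010.

[6] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.

[7] A. Dalalyan, J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.*, 2012.

[8] C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[9] C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

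[10] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.

[11] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892.

[12] V. Koltchinskii, M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 2010.

[13] G. Lanckriet et al. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

[14] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[15] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[16] S. Lv, J. Wang, J. Liu, Y. Liu. Improved learning rates of a functional Lasso-type SVM with sparse multi-kernel representation. NeurIPS, 2021.

[17] L. Meier, S. van de Geer, P. Bühlmann. High-dimensional additive modeling. *Ann. Statist.*, 2009.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

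[19] G. Raskutti, M. Wainwright, B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 2012.

[20] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[21] T. Suzuki. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. COLT, 2012.

[22] T. Suzuki, M. Sugiyama. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann. Statist.*, 2013.

[23] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[24] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

[25] Y. Zhang, M. Wainwright, M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.

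## Appendix A: Proofs of the Main Results

Two lemmas control the reuse of $y$. The first gives upper bounds on quadratic forms, and the second gives lower bounds on conditional variances. We then state one proposition for each subroutine and deduce the theorems. The propositions are proved in Appendix B.

Throughout, $n$ is large. Until the proof of Theorem 1, we fix one run with $D\ge\max\{\sqrt{\mathcal N},\|f_0\|_K^2\}$. A conclusion holds **w.h.p.** if the event that its hypotheses hold and it fails has probability $O(n^{-3c/2}\log n)$. The vector $\zeta=C^{-1/2}y$ has identity covariance, and its mean has squared norm $f_0^\top C^{-1}f_0\le\|f_0\|_K^2\le D$.

Every matrix $W$ in the algorithm arises from $W_0$ by a word of elementary operations, and it is a deterministic function of that word. Count Del and Cut as one letter each, and Scale as $D$ letters. The **length** of $W$ is the number of letters in its word. The alphabet has at most $n^{a+1}$ letters. The deletions made in step 2 do not belong to the word of $W'$ or of any later matrix.

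Put $x_\ell=(a+3)(\ell+D)\log n$.

**Lemma 1.** *Let $\omega$ be Gaussian with identity covariance and $\|\mathbb E\omega\|^2\le D$. Assign a deterministic symmetric matrix $A$ to each word with two marked prefixes. With probability at least $1-1/n$, all these matrices satisfy*

$$\omega^\top A\omega-\operatorname{tr}A\le2\|A\|_F\sqrt{x_\ell}+2\|A\|x_\ell,\tag{7}$$

*where $\ell$ is the length of the word. For $A\succeq0$, this implies $\omega^\top A\omega\le2\operatorname{tr}A+3\|A\|x_\ell$.*

*Proof.* First let $\omega$ be centered. For $|t|<1/2$ we have $\log\mathbb Ee^{t(\chi_1^2-1)}\le t^2/(1-2|t|)$. The sub-gamma tail bound [1, Section 2.4] then shows that (7) fails for a fixed $A$ with probability at most $e^{-x_\ell}$.

There are at most $(\ell+1)^2n^{(a+1)\ell}\le n^{(a+2)\ell}$ marked words of length $\ell$. The total failure probability is therefore at most $2n^{-4D}$.

For a nonzero mean, the likelihood ratio with respect to the centered law has second moment at most $e^D$. By Cauchy–Schwarz, the failure probability is at most $(2n^{-4D}e^D)^{1/2}\le1/n$. The last claim follows from $\|A\|_F^2\le\|A\|\operatorname{tr}A$. ∎

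For $m\in S$, define the **exposure**

$$\pi_m=1+\sum\theta_m\|WK_mW^\top\|/\sigma^2,$$

where the sum runs over all queries (1) made so far in the run, including those of step 2. The **transcript** consists of the query answers and the algorithm's other random choices. It does not contain the vectors $g$.

**Lemma 2.** *Let $m\in S$ have exposure $\pi_m$ just before a query (1), and put $b=\theta_m\|WK_mW^\top\|/\sigma^2$. If $b>0$, then conditionally on the transcript so far,*

$$\mathbb P\big(|\langle u_m(W),z\rangle|\le\log n\big)\le\sqrt{\pi_m/b}\,\log n .$$

*Proof.* Write $G_m=K_m^{1/2}\omega_m$ with $\omega_m\sim N(0,I)$. Condition also on $\xi$ and on all $G_{m'}$ with $m'\ne m$.

The pair $(W,\sigma)$ of each query is determined by the earlier transcript. As a function of $\omega_m$, the likelihood of the transcript is therefore proportional to the product of the Gaussian densities of the answers. So $\omega_m$ is conditionally Gaussian, with precision

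$$I+\sum\theta_mK_m^{1/2}W^\top WK_m^{1/2}/\sigma^2\preceq\pi_mI,$$

the sum being over past queries. Hence $\langle u_m(W),z\rangle$ is conditionally Gaussian with variance at least $b/\pi_m$. Bounding its density proves the claim. ∎

Let $L(W,\rho)$ be the number of eigenvalues of $\Sigma(W)$ below $\rho$. For an orthogonal projection $P$, the min–max principle gives

$$L(PW,\rho)\le L(W,\rho)+\operatorname{corank}P.\tag{8}$$

Call the current state **$\Lambda$-regular** if $\|\Sigma(W)\|\le\Lambda$, the length of $W$ is at most $\Lambda D$, and all exposures are at most $\Lambda$.

**Proposition 1.** *Let $\Lambda=\Lambda_t$, let the state be $\Lambda$-regular, and let $W^+=\mathrm{Fit}_t(W)$. Then $\|\Sigma(W^+)\|\le Q\Lambda$, the length of $W^+$ is at most $2\Lambda D$, and the exposures are at most $2\Lambda$. Moreover, w.h.p.:*

*(a) at most $Q^2\Lambda^6D$ eigenvalues of $\Sigma(W^+)$ exceed 2;*

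*(b) $L\big(W^+,\frac12\min\{1,\rho Q\}\big)\le L(W,\rho)+Q^2\Lambda^6D$ for all $\rho>0$;*

*(c) $\|\Sigma(W^+)-I\|_F^2\le2Q^2\Lambda^6D+2L(W,1/Q)$.*

**Proposition 2.** *Let $H\ge\Lambda_0$ and $r\ge D$ be deterministic. Suppose that $\|\Sigma(W)\|\le QH$, at most $r$ eigenvalues of $\Sigma(W)$ exceed $H$, the length of $W$ is at most $r$, and the exposures are at most $H$. Then $\mathrm{Screen}(W,H,r)$ makes at most $H^3r$ deletions. W.h.p., its output $PW$ satisfies $\|\Sigma(PW)\|\le H^3$, and the exposures are at most $H^3$.*

**Proposition 3.** *Let $\Lambda=\Lambda_t$. Suppose that $\|\Sigma(W)\|\le Q\Lambda$, $\|\Sigma(PW)\|\le\Lambda^4$ and $\operatorname{corank}P\le8Q^2\Lambda^9D$. Then $\mathrm{Compress}_t(W,P)$ removes at most $8Q^3\Lambda^6D$ directions, using at most $8\Lambda^6D$ cuts. For its output $W'$, at most $sD$ eigenvalues of $\Sigma(W')$ exceed $\Lambda^5$.*

The number of cuts in Proposition 3 contains no factor $Q$. This is what allows the induction below to close.

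**Proof of Theorem 2.** Since $I\preceq C\preceq n^{a+1}I$, the initial state is $\Lambda_0$-regular. Also $L(W_0,\rho_0)=0$ for $\rho_0=n^{-(a+1)}$.

Suppose that the state at $W_t$ is $\Lambda$-regular, with $\Lambda=\Lambda_t$. W.h.p., the four steps behave as follows.

1. Proposition 1 verifies the hypotheses of Proposition 2 for $W^+$, with $H=2\Lambda$ and $r=Q^2\Lambda^6D$.
2. Therefore $\operatorname{corank}P\le8Q^2\Lambda^9D$. The exposures and $\|\Sigma(PW^+)\|$ are at most $8\Lambda^3\le\Lambda^4$.
3. By Proposition 3, the length of $W'$ is at most $2\Lambda D+8\Lambda^6D\le\Lambda^7D$, and at most $sD\le\Lambda^7D$ eigenvalues of $\Sigma(W')$ exceed $\Lambda^5$. Also $\|\Sigma(W')\|\le Q\Lambda$.
4. Proposition 2 applies with $H=\Lambda^5$ and $r=\Lambda^7D$. The exposures and $\|\Sigma(W_{t+1})\|$ are at most $\Lambda^{15}$. The length is at most $\Lambda^7D+\Lambda^{22}D\le\Lambda^{23}D$.

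So the state at $W_{t+1}$ is $\Lambda_{t+1}$-regular. As $T$ is a constant, w.h.p. this holds for all $t<T$.

Let $\rho_{t+1}=\frac12\min\{1,\rho_tQ\}$. Since $(Q/2)^T\ge n^{a+1}$, we have $\rho_T=1/2$. By Proposition 1(b) and (8),

$$L(W_T,1/2)\le\sum_{t<T}\big(Q^2\Lambda_t^6+8Q^3\Lambda_t^6+\Lambda_t^{22}\big)D\le Q^3\Lambda_TD .$$

The matrix $E=C^{1/2}B_DC^{1/2}-I$ has the same eigenvalues as $\Sigma(\hat W)-I$. Apply Proposition 1 to the last Fit, recalling that $\Lambda_T^{23}=Q$. This gives

$$\|E\|\le Q\Lambda_T,\qquad\|E\|_F^2\le2Q^2\Lambda_T^6D+2Q^3\Lambda_TD\le Q^4D .$$

Finally, $\hat f_D-\bar f=-C^{-1/2}E\zeta$, and $E$ is determined by a word of length at most $2\Lambda_TD$. Lemma 1, applied to $E^2$, yields

$$\|\hat f_D-\bar f\|^2\le\zeta^\top E^2\zeta\le2Q^4D+O(Q^2\Lambda_T^3D\log n)\le3Q^4D .\qquad∎$$

**Proof of Theorem 1.** Let $D^*$ be the smallest element of $\mathcal D$ that is at least $\max\{\sqrt{\mathcal N},\|f_0\|_K^2\}$. It exists, and

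$$D^*\le2Q^3\big(1+\sqrt{\mathcal N}+\|f_0\|_K^2\big).$$

With probability $1-O(n^{-3c/2}\log^2n)$, Theorem 2 holds for all $D\ge D^*$ in $\mathcal D$. Then $D^*$ passes the test in (4), so $\hat D\le D^*$. Hence

$$\|\hat f-\bar f\|^2\le\big(\sqrt{12Q^4D^*}+\sqrt{3Q^4D^*}\big)^2\le54Q^7\big(1+\sqrt{\mathcal N}+\|f_0\|_K^2\big).\tag{9}$$

Since $Q^7=n^{0.7\varepsilon}$, this proves (5).

Now let $f_0=0$. The vector $f^*-\bar f$ is centered Gaussian, with covariance $KC^{-1}\preceq I$ of trace $\mathcal N$. It is independent of $y$ and of the algorithm's randomness. So with probability at least $1-2/n$,

$$\|\bar f-f^*\|^2\le\mathcal N+2\sqrt{\mathcal N\log n}+2\log n,\qquad\langle\hat f-\bar f,\bar f-f^*\rangle\le\sqrt{2\log n}\,\|\hat f-\bar f\| .$$

Expanding $\|\hat f-f^*\|^2$ and using (9) gives (6).

For the converse, condition on $y$ and $\tilde f$. By Anderson's inequality, $\|\tilde f-f^*\|$ is stochastically at least $\|\bar f-f^*\|$. For $A\succeq0$ and standard Gaussian $\omega$, the lower tail bound for quadratic forms reads $\mathbb P(\omega^\top A\omega<\operatorname{tr}A-2\|A\|_F\sqrt x)\le e^{-x}$. Take $A=KC^{-1}$ and $x=\log n$. ∎

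**Proof of the corollaries.** Corollary 1 follows from (6) and the converse.

For Corollary 2, we have $\|f_0\|_K^2\le\sum_{m\in S}\theta_m^{-1}=sn^{\tau/(1+\tau)}$. Since $C\succeq I+\theta_mK_m$,

$$\mathcal N\le\sum_{m\in S}\sum_{\ell\ge1}\min\{1,c_1n\theta_m\ell^{-1/\tau}\}=O(sn^{\tau/(1+\tau)}).$$

Also $\mathbb E\|\bar f-f^*\|^2=\mathcal N+\|C^{-1}f_0\|^2\le\mathcal N+\|f_0\|_K^2$. Combine these bounds with (5). ∎

## Appendix B: Proofs of the Propositions

**Proof of Proposition 1.** The deterministic claims follow from (2) and the definition of exposure. Write

$$\Sigma=\Sigma(W),\qquad A^*=WKW^\top,\qquad Z=zz^\top-I-\Sigma .$$

*Feasibility.* The matrices $N_m=\theta_mC^{-1/2}K_mC^{-1/2}$ satisfy $0\preceq N_m\preceq I$ and $\sum_{m\in S}\operatorname{tr}N_m=\mathcal N$. Since $\|WC^{1/2}\|^2\le\Lambda$,

$$\sum_{m\in S}\theta_m\|WK_mW^\top\|_F\le\Lambda\sum_{m\in S}\sqrt{\operatorname{tr}N_m}\le\Lambda\sqrt{s\mathcal N}\le\Lambda^2D .$$

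Also $\|A^*\|\le\Lambda$, so $A^*$ is feasible in (3). With $\delta=\|\hat A-A^*\|_F$, it follows that

$$\delta^2\le2\langle\hat A-A^*,Z\rangle+1.\tag{10}$$

*Estimation error.* Write $z=V\omega$, where $V=[WC^{1/2},\,I]$ and $\omega=(\zeta,g)$. Then $\|V\|^2\le2\Lambda$. For every possible $\tilde A$ in (2), the matrix $V^\top(\tilde A-A^*)V$ is determined by a word of length at most $2\Lambda D$. By Lemma 1, w.h.p. all these $\tilde A$ satisfy

$$\langle\tilde A-A^*,Z\rangle\le4\Lambda\big(\|\tilde A-A^*\|_F\sqrt x+\|\tilde A-A^*\|x\big),\qquad x=O(\Lambda D\log n).\tag{11}$$

Let $\mathbb E_p$ denote expectation over the indices drawn from $p$. The matrix $\tilde A$ has mean $\hat A$. It is a sum of $D$ independent positive semidefinite terms, each of Frobenius norm at most $\Lambda^2$. Therefore

$$\mathbb E_p\|\tilde A-\hat A\|_F^2\le\Lambda^4D,\qquad\mathbb E_p\|\tilde A\|\le2\Lambda+\Lambda^2\log n.\tag{12}$$

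The second bound is the matrix Chernoff inequality [23, Theorem 5.1.1]. It states that independent $n\times n$ matrices with $0\preceq X_i\preceq bI$ satisfy $\mathbb E\|\sum X_i\|\le(e-1)\|\sum\mathbb EX_i\|+b\log n$.

The left side of (11) is affine in $\tilde A$. Take $\mathbb E_p$ and use (10) and (12):

$$\delta^2\le8\Lambda\Big[(\delta+\Lambda^2\sqrt D)\sqrt x+(3\Lambda+\Lambda^2\log n)x\Big]+1 .$$

Thus $\delta^2=O(\Lambda^4D\log^2n)$. By Markov's inequality, $\|\tilde A-\hat A\|_F^2\le\Lambda^5D$ with probability at least $1-1/\Lambda$. So w.h.p. the sampled matrix satisfies $\|\tilde A-A^*\|_F^2\le\Lambda^6D$.

*Eigenvalues.* The map $X\mapsto X\vee Q^{-1}$ is the Frobenius projection onto a convex set, so it is nonexpansive. With $G=\Sigma\vee Q^{-1}$, we get $\|F-G\|_F^2\le\Lambda^6D$.

Hence at most $Q^2\Lambda^6D$ eigenvalues of $F-G$ exceed $1/Q$ in absolute value. Let $U$ be the span of the other eigenvectors. Since $F,G\succeq I/Q$, the inequalities $G\le2F$ and $F\le2G$ hold as quadratic forms on $U$. Recall that $\Sigma(W^+)=F^{-1/2}\Sigma F^{-1/2}$.

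On $U$ we have $\Sigma\le G\le2F$, which proves (a).

On the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\rho$, we have $\Sigma\ge\min\{1,\rho Q\}G$. Intersecting this span with $U$ proves (b).

For (c), use

$$\|\Sigma(W^+)-I\|_F\le Q\|F-G\|_F+Q\|G-\Sigma\|_F,\qquad\|G-\Sigma\|_F^2\le Q^{-2}L(W,1/Q).\qquad∎$$

**Proof of Proposition 2.** There are at most $Jk\le H^3r$ deletions. Let $W^{(i)}$ be the matrix queried in round $i$, with $W^{(0)}=W$. For $m\in S$, put

$$b_{m,i}=\theta_m\|W^{(i)}K_mW^{(i)\top}\|/\sigma_i^2,$$

and let $\pi_{m,i}$ be the exposure after round $i$.

For $i\ge1$ we have $\pi_{m,i}=\pi_{m,i-1}+b_{m,i}$. Deletions do not increase norms, so $b_{m,i}\le qb_{m,i-1}$. Since $\sigma_0^2\ge QH$, also $b_{m,0}\le1$. Hence $b_{m,i}\le\pi_{m,i}$ for all $i\ge0$, and

$$\|\Sigma(W^{(i)})\|\le(s+1)\,\sigma_i^2\max_{m\in S}\pi_{m,i}.\tag{13}$$

Set $\gamma=n^{\alpha^3}$ and

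$$\pi^*=H(2\gamma)^J(2q)^{(a+2)/\alpha}=O\big(Hn^{(a+4)\alpha}\big).$$

Let $i^*$ be the first round with $\max_{m\in S}\pi_{m,i}>\pi^*$, or $J$ if there is none.

*Step 1: a large increase in exposure produces a flag.* Apply Lemma 2 with a union bound over $m\in S$ and $i\le J$. Outside an event of probability $sJ\gamma^{-1/2}\log n=O(n^{-3c/2}\log n)$, kernel $m$ is flagged whenever $b_{m,i}>\gamma\pi_{m,i-1}$.

So a round in which $m$ is not flagged multiplies $\pi_m$ by at most $2\gamma$. Every round multiplies it by at most $2q$, because $b_{m,i}\le q\pi_{m,i-1}$.

*Step 2: little weight is flagged.* Fix a round $i\le i^*$, and let $\bar w$ be the normalized weights at its start. For the analysis, continue the random deletions for $k$ steps. Call the resulting matrices $V_0=W^{(i-1)},V_1,\dots,V_k$, so that $W^{(i)}=V_\nu$.

The deleted vectors $v_1,\dots,v_k$ are mutually orthogonal, and each is a unit vector or zero. With $\Pi=\sum_lv_lv_l^\top$, this gives

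$$\sum_{l=1}^k\langle v_l,V_{l-1}y\rangle^2=\|\Pi V_0y\|^2 .$$

Taking expectations conditionally on $y$ and on the past, we obtain

$$\mathbb E\sum_m\bar w_m\langle u_m(W^{(i)}),W^{(i)}y\rangle^2=\frac1k\,\mathbb E\|\Pi V_0y\|^2.\tag{14}$$

Let $P_0$ project onto the right singular vectors of $W^{(0)}C^{1/2}$ whose squared singular value exceeds $H$. Its rank is at most $r$, and it is determined by a word of length at most $r$.

The matrix $X=\Pi V_0C^{1/2}(I-P_0)$ has rank at most $k$ and satisfies $\|X\|^2\le H$. It is determined by a word of length at most $r+Jk$, with the prefixes for $W^{(0)}$ and $V_0$ marked.

Apply Lemma 1 to the matrices $P_0$ and to the matrices $X^\top X$. We get an event $\mathcal G$, depending only on $y$ and of probability at least $1-2/n$, on which every possible sequence of deletions satisfies

$$\|\Pi V_0y\|^2\le2\|\Sigma(V_0)\|\,\|P_0\zeta\|^2+2\|X\zeta\|^2=O\big(\|\Sigma(V_0)\|\,r\log n+Hk\log n\big).$$

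Since $i\le i^*$, (13) gives $\|\Sigma(V_0)\|\le(s+1)\pi^*q\sigma_i^2$. On $\mathcal G$, the right side of (14), divided by $\sigma_i^2$, is therefore

$$O\Big(\frac{(s+1)\pi^*q\log n}{H^2}+\frac{\log n}{R^2}\Big)=O\Big(\frac{\log n}{R^2}\Big)\le\frac1R .$$

Here we used $k\ge H^2r$, $\sigma_i^2\ge R^2H$ and $H\ge n^{(a+8)\alpha}$.

A flag on $m$ requires $|\langle u_m,W^{(i)}y\rangle|>\sigma_i$ or $|\langle u_m,g\rangle|>\log n-1$. By Markov's inequality and the Gaussian tail bound, the expected flagged fraction of the weight is at most $2/R$.

*Step 3: no kernel is flagged often.* Condition on $y\in\mathcal G$. The event $\{i\le i^*\}$ is determined before round $i$. By Step 2, each such round multiplies the expected total weight by at most 3. The total weight after round $i^*$ thus has expectation at most $3^JM$, and w.h.p. it is at most $n^{a+2}$.

Each flag multiplies a weight by $n^\alpha$. So no kernel has been flagged more than $(a+2)/\alpha$ times up to round $i^*$. Step 1 now gives $\pi_{m,i^*}\le\pi^*$ for all $m\in S$.

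By the definition of $i^*$, this forces $i^*=J$. The final exposures are at most $\pi^*\le H^3$. By (13), $\|\Sigma(W^{(J)})\|\le(s+1)R^2H\pi^*\le H^3$. ∎

**Proof of Proposition 3.** The removed eigenvectors form an orthonormal family. Let $u$ be one of them, removed for a candidate with matrix $G$. The current matrix is a projection of $W$, and $u$ lies in its range. Hence $u^\top Gu>8\Lambda^4$, and

$$2\sqrt2\,\Lambda^2<\|G^{1/2}(I-P)u\|+\|G^{1/2}Pu\|\le\sqrt{2Q\Lambda}\,\|(I-P)u\|+\sqrt2\,\Lambda^2 .$$

Thus $\|(I-P)u\|^2\ge\Lambda^3/Q$. Over an orthonormal family, these quantities sum to at most $\operatorname{corank}P$. So at most $8Q^3\Lambda^6D$ directions are removed. Each cut removes more than $D\ge Q^3$ of them, so there are at most $8\Lambda^6D$ cuts.

Now let $m\in S$. If $\theta_m\le n^{-a}$, then $\|\theta_mW'K_mW'^\top\|\le1$. Otherwise, choose $j$ with $\theta_m\le2^{-j}<2\theta_m$. Then $2^{-j}WK_mW^\top\preceq2\Sigma(W)$, so $(m,j)$ is a candidate. By the stopping rule, at most $D$ eigenvalues of $\theta_mW'K_mW'^\top$ exceed $8\Lambda^4$.

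Sum over $m\in S$ and add $W'W'^\top\preceq I$. By Weyl's inequality, at most $sD$ eigenvalues of $\Sigma(W')$ exceed $8s\Lambda^4+1\le\Lambda^5$. ∎
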